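\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{Assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\tr}{^{\mathsf{T}}}

\begin{document}

\title{Speculative equilibria under ratio-type periodic evaluation with staggered calendars and fixed capital shares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-0.6in}

\begin{abstract}
We ask whether risk-averse fund managers, each evaluated periodically on her gross return, will bet against one another merely because their evaluation dates differ. The managers have power utilities, the market is Brownian and complete, risky assets are in zero net supply, and investors keep a fixed share of their capital with each manager. Period lengths are bounded above and below. For any number of managers with the same utility, an equilibrium with trade and a locally bounded Sharpe ratio exists if and only if only finitely many dates are common to all calendars. For two managers, we determine exactly when such an equilibrium can have a bounded Sharpe ratio: both managers must be less risk averse than a logarithmic investor, their dates must eventually stay apart, and $s^{D}+s^2>1$. Here $s$ is an explicit function of preferences and shares, and $D$ measures how often the evaluations alternate. For equal shares, equal periods and a common exponent $\alpha$, the threshold is $\alpha=4(\sqrt5-2)$. It tends to zero as the ratio of the periods grows. The proofs rest on an exact linearization of a system of two quadratic backward equations. If capital is never reallocated, there is no trade under any calendars.
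\end{abstract}

\section{Introduction}

Fund managers are reviewed on a calendar, and portfolio theory has recently begun to take this into account. \cite{TZ23} proposed a criterion that collects, over an infinite horizon, the utilities of the performances in successive periods. \cite{WYY23,WYY24a} measured performance by the ratio of two successive wealth levels, and \cite{WYY24b} treated this ratio-type problem under power utility in stochastic factor models with a bounded Sharpe ratio and convex trading constraints. \cite{BSY26} add rebalancing costs and exit decisions to a non-concave periodic criterion. The average of powers of periodic returns is also the basis of the manipulation-proof performance measure of \cite{GISW07}. In these studies there is one manager, one calendar, and a given risk premium.

In the present paper, we let several such managers trade with each other and ask whether their calendars can \emph{create} the stochastic factor. We remove the usual motives for trade. Beliefs and information are common, there is no aggregate risk, and all risky assets are bets in zero net supply. Investors keep fixed shares of their capital with the managers, as a fund of funds with constant policy weights does. A zero risk premium with no trade is always an equilibrium. The question is whether there is another one.

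On one hand, the no-trade theorems of \cite{MS82} and \cite{T82}, and the irrelevance of sunspots in complete markets shown by \cite{CS83}, suggest that there is not. Delegation is known to produce speculative trade when pay is option-like or skill is hidden; see \cite{AG93} and \cite{DG97}. Neither feature is present here.

On the other hand, overlapping evaluation periods resemble overlapping generations, for which sunspot equilibria go back to \cite{A81} and \cite{CS83}. The closest work known to us is that of \cite{S98} and \cite{BTW12}, where short-lived investors fear the volatility of a resale price and thereby cause it. We borrow from this literature the idea of a self-fulfilling chain with no last link. In our chain, a manager whose period extends beyond another manager's evaluation date hedges news about the risk premia that will prevail after that date. The other manager takes the opposite side for a premium. That premium is in turn an investment opportunity, news about which was hedged one step earlier. No asset is handed from one generation to the next, and the total capital is riskless at all times.

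Our first result, Theorem \ref{thm:calendar}, concerns any number of managers with a common utility $x^\alpha/\alpha$ and period lengths bounded above and below. A speculative equilibrium with a locally bounded Sharpe ratio exists exactly when only finitely many dates are common to all calendars. The chain may, however, need ever larger premia. Our main result, Theorem \ref{thm:main}, decides for two managers when the Sharpe ratio can stay bounded, as \cite{WYY24b} require. It allows different exponents $\alpha_1,\alpha_2$, any capital shares and irregular calendars. The answer is that $\alpha_1,\alpha_2>0$, the two calendars are eventually separated, and
\[
s^{D}+s^2>1 .
\]
Here $D$ is the upper density of the evaluations that are followed by an evaluation of the other manager. For a common exponent $\alpha$ and shares $w_1,w_2$, the number $s\in(0,1)$ solves $s/(1+s)^2=\alpha w_1w_2$. In the equilibrium that we construct, both managers have a certainty equivalent strictly above the risk-free return in every period after their last common date, although together they hold only the risk-free asset. We are not aware of an earlier equilibrium result for this criterion.

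As for the method, equilibria correspond to solutions of a system of quadratic backward stochastic differential equations (BSDEs) whose components are reset at different dates. Such systems are delicate even on a finite horizon; see \cite{FR11} and \cite{XZ18}. We show that for two managers, two particular products of powers of their value processes are martingales. This two-dimensional relative of the power transformation of \cite{Z01} solves the system explicitly between consecutive dates. It yields the exact factor by which one link of the chain can amplify the next, and hence both directions of the criterion.

The paper proceeds as follows. Section \ref{sec:model} sets up the economy. Section \ref{sec:aux} derives the equilibrium system, and Section \ref{sec:linear} linearizes it. Section \ref{sec:main} proves the two theorems. Section \ref{sec:remedy} shows that speculation disappears if capital is never reallocated and, for positive exponents and a bounded Sharpe ratio, under tight position limits. Section \ref{sec:equal} computes the threshold for equally spaced calendars.

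\section{Market Model and Problem Formulation}\label{sec:model}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\F_t)_{t\ge0}$, and write $\E_t=\E[\,\cdot\,|\F_t]$. A risk-free asset with constant rate $r$ is available in any amount. There are $d$ risky assets in zero net supply, with prices
\[
\frac{dS^k_t}{S^k_t}=(r+\theta^k_t)\,dt+dW^k_t,\qquad k=1,\dots,d .
\]
Any other invertible volatility matrix leads to the same model after a change of basis. The Sharpe ratio $\theta$ is progressively measurable and is to be determined in equilibrium. We always require it to be \emph{locally bounded}, that is, bounded on $[0,T]\times\Omega$ for each $T$. We call it \emph{bounded} if $\|\theta\|^2\le M_0$ on $[0,\infty)\times\Omega$ for a constant $M_0$.

A portfolio is a progressively measurable process $\pi$ of wealth proportions with $\int_0^t\|\pi_u\|^2du<\infty$ a.s.\ for all $t$. The discounted value of one unit invested in it satisfies
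\begin{equation}\label{X}
dX^\pi_t=X^\pi_t\,\pi_t\tr(\theta_t\,dt+dW_t),\qquad X^\pi_0=1 .
\end{equation}

There are $N\ge2$ price-taking managers, each of whom may stand for a class of identical small ones. Manager $j$ has an exponent $\alpha_j\in(-\infty,0)\cup(0,1)$ and a deterministic calendar $\T^j=\{0=T^j_0<T^j_1<\cdots\}$. The following assumption is in force throughout.

\begin{Assumption}\label{ass}
There are constants $0<\underline\tau\le\overline\tau<\infty$ with $\underline\tau\le T^j_i-T^j_{i-1}\le\overline\tau$ for all $i,j$.
\end{Assumption}

Given a discount rate $\rho>0$ and a hurdle rate $\kappa$, the objective of manager $j$ is
\begin{equation}\label{obj}
\sum_{i=1}^\infty e^{-\rho T^j_i}\,\E\Big[\frac1{\alpha_j}(P^j_i)^{\alpha_j}\Big],
\qquad
P^j_i:=e^{(r-\kappa)(T^j_i-T^j_{i-1})}\,\frac{X^\pi_{T^j_i}}{X^\pi_{T^j_{i-1}}}.
\end{equation}
This is the criterion of \cite{WYY24b} with relative performance parameter $\gamma=1$ and factor weight $h\equiv1$. The $i$-th term depends only on the portfolio held in the $i$-th period, and we call $\pi$ \emph{optimal} if it maximizes every term. This is the same as maximizing \eqref{obj} whenever the supremum of \eqref{obj} is finite. By Proposition \ref{prop:one} below, it is finite if $\theta$ is bounded or if $\alpha_j<0$.

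Investors rebalance continuously so as to keep a constant share $w_j>0$ of their capital with manager $j$, where $\sum_jw_j=1$. We take this rule as given. The flows do not affect the time-weighted returns $P^j_i$.

\begin{defn}
A locally bounded $\theta$ is an \emph{equilibrium} if the optimal portfolios $\pi^j$ satisfy
\begin{equation}\label{clear}
\sum_{j=1}^Nw_j\pi^j_t=0,\qquad dt\otimes d\mathbb P\text{-a.e.}
\end{equation}
It is \emph{speculative} if $\theta$ does not vanish $dt\otimes d\mathbb P$-a.e.
\end{defn}

\begin{rem}
For general $\gamma$, the performance in \cite{WYY24b} is, up to a constant, the gross return multiplied by the fund size at the start of the period raised to the power $1-\gamma$. If fund size means the capital allotted by the investors, then by \eqref{clear} this factor is deterministic, and our results apply to every $\gamma\in[0,1]$. We do not treat the case in which $\gamma<1$ and fund size is replaced by the manager's cumulative return.
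\end{rem}

Let $0=t_0<t_1<\cdots$ enumerate $\bigcup_j\T^j$. We call the intervals $[t_n,t_{n+1})$ \emph{gaps}, and the elements of $\bigcap_j\T^j$ \emph{common dates}. In particular, $0$ is a common date.

\section{Auxiliary One-Period Problem and Equilibrium System}\label{sec:aux}

We first solve one manager's problem for a given $\theta$. The argument is the martingale method of \cite{KLS87} and \cite{CH89}, written in terms of the opportunity process of \cite{N10}. Let $\mathcal E$ denote the stochastic exponential, and put
\[
Z:=\mathcal E\Big(-\int_0^\cdot\theta_u\tr dW_u\Big),\qquad \lambda_j:=\frac{\alpha_j}{1-\alpha_j}\in(-1,0)\cup(0,\infty).
\]
Define the right-continuous process
\begin{equation}\label{v}
v^j_t:=(1-\alpha_j)\log\E_t\big[(Z_{T^j_i}/Z_t)^{-\lambda_j}\big],\qquad t\in[T^j_{i-1},T^j_i).
\end{equation}

\begin{prop}\label{prop:one}
Let $\theta$ be locally bounded. Fix a manager and omit the index $j$.
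\begin{itemize}
\item[(i)] If $\|\theta\|^2\le M$ on $[T_{i-1},T_i)$, then $0\le v_t/\lambda\le M(T_i-t)/2$ there. Moreover, $v_{T_{i-1}}=0$ a.s.\ if and only if $\theta=0$ a.e.\ on this period.
\item[(ii)] On each period, $v$ is the unique bounded solution of
\begin{equation}\label{bsde}
dv_t=\zeta_t\tr dW_t-\tfrac12\big(\|\zeta_t\|^2+\lambda\|\theta_t+\zeta_t\|^2\big)dt,\qquad v_{T_i-}=0 .
\end{equation}
\item[(iii)] The unique optimal portfolio is $\pi=(\theta+\zeta)/(1-\alpha)$. The process $X=X^\pi$ satisfies
\begin{equation}\label{XZ}
\E_{T_{i-1}}\big[(X_{T_i}/X_{T_{i-1}})^\alpha\big]=e^{v_{T_{i-1}}},\qquad
(1-\alpha)\log X_t=-\log Z_t+v_t-\sum_{l:\,T_l\le t}v_{T_l}.
\end{equation}
\end{itemize}
\end{prop}

\begin{proof}
Note that $(1-\alpha)(1+\lambda)=1$ and
\[
Z_t^{-\lambda}=\mathcal E\Big(\lambda\int_0^\cdot\theta_u\tr dW_u\Big)_t\exp\Big(\frac{\lambda(1+\lambda)}2\int_0^t\|\theta_u\|^2du\Big).
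\]
The first factor is a martingale, which gives (i).

For an It\^o process $v$ with volatility $\zeta$, It\^o's formula shows that $G:=Z^{-\lambda}e^{(1+\lambda)v}$ is a local martingale exactly when $v$ has the drift in \eqref{bsde}. If $v$ is bounded, such a $G$ is a martingale, because $\sup_{t\le T_i}Z_t^{-\lambda}$ is integrable. Finally, \eqref{v} says precisely that $G$ is the martingale with terminal value $Z_{T_i}^{-\lambda}$. This proves (ii).

The volatility of $\log(G/Z)$ is $\pi=(1+\lambda)(\theta+\zeta)$, and $G$ is a martingale. Hence, with $a=T_{i-1}$, we have $X^\pi_t/X^\pi_a=(G_t/G_a)(Z_a/Z_t)$ on the period. This gives the second identity in \eqref{XZ}. In particular, $\hat R:=X^\pi_{T_i}/X^\pi_a$ satisfies
\[
\hat R^{\alpha-1}=e^{v_a}Z_{T_i}/Z_a,\qquad \E_a[\hat RZ_{T_i}/Z_a]=1,
\]
which gives the first identity. For any portfolio $\pi'$, the process $ZX^{\pi'}$ is a supermartingale, so its return $R$ over the period satisfies $\E_a[RZ_{T_i}/Z_a]\le1$. Optimality now follows from
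\[
R^\alpha/\alpha\le\hat R^\alpha/\alpha+\hat R^{\alpha-1}(R-\hat R).
\]
Equality of the expected utilities forces $R=\hat R$. Then $ZX^{\pi'}$ is a martingale on the period, and $\pi'=\pi$ there.
\end{proof}

Thus $v^j$ has the sign of $\alpha_j$, and $\exp(v^j_{T^j_{i-1}}/\alpha_j)\ge1$ is the certainty equivalent of the discounted return in the $i$-th period. By (i), in a speculative equilibrium every manager does strictly better than the risk-free asset in some period. In particular, every manager trades.

Introduce the shares of risk tolerance
\[
\omega_j:=\frac{w_j/(1-\alpha_j)}{\sum_kw_k/(1-\alpha_k)} .
\]
By Proposition \ref{prop:one}(iii), condition \eqref{clear} reads $\theta=-\sum_j\omega_j\zeta^j$. Together with part (ii), this gives the following characterization.

\begin{prop}\label{prop:system}
A locally bounded $\theta$ is an equilibrium if and only if there are pairs $(v^j,\zeta^j)$ such that $v^j$ is bounded and continuous on each period $[T^j_{i-1},T^j_i)$ and
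\begin{equation}\label{system}
dv^j_t=(\zeta^j_t)\tr dW_t-\tfrac12\big(\|\zeta^j_t\|^2+\lambda_j\|\theta_t+\zeta^j_t\|^2\big)dt,\quad v^j_{T^j_i-}=0,\qquad \theta=-\sum_{k=1}^N\omega_k\zeta^k .
\end{equation}
In that case $v^j$ is given by \eqref{v}.
\end{prop}

If all managers are more risk averse than a logarithmic investor, speculation needs explosive premia.

\begin{prop}\label{prop:explode}
Suppose that all $\alpha_j<0$, and let $\bar\alpha:=\max_j|\alpha_j|$. In any equilibrium, $Q(t):=\E\int_0^t\|\theta_u\|^2du$ satisfies $Q(t+\overline\tau)\ge(1+1/\bar\alpha)Q(t)$. In particular, no speculative equilibrium is bounded.
\end{prop}

\begin{proof}
By \eqref{X} and \eqref{clear}, $\sum_jw_j\log X^{\pi^j}_t=-\frac12\sum_jw_j\int_0^t\|\pi^j_u\|^2du\le0$. Since $v^j\le0$, \eqref{XZ} gives $-\log Z_t\le-\sum_j\omega_jv^j_t$. Jensen's inequality in \eqref{v} gives $-v^j_t\le\frac{\bar\alpha}2\E_t\int_t^{t+\overline\tau}\|\theta_u\|^2du$. Taking expectations, we obtain $Q(t)\le\bar\alpha\,(Q(t+\overline\tau)-Q(t))$. For bounded $\theta$, $Q$ grows at most linearly, so $Q\equiv0$.
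\end{proof}

\section{Linearization of the Equilibrium System for Two Managers}\label{sec:linear}

In this section $N=2$, and $j':=3-j$ denotes the manager other than $j$. Proposition \ref{prop:linear} solves \eqref{system} on one gap. Lemma \ref{lem:upper} bounds the solution and will give the necessary conditions. Lemma \ref{lem:lip} controls the Sharpe ratio in our constructions.

Since $\theta+\zeta^j=\omega_{j'}(\zeta^j-\zeta^{j'})$, the dynamics in \eqref{system} become
\begin{equation}\label{two}
dv^j_t=(\zeta^j_t)\tr dW_t-\tfrac12\big(\|\zeta^j_t\|^2+c_j\|\zeta^1_t-\zeta^2_t\|^2\big)dt,\qquad c_j:=\lambda_j\omega_{j'}^2,\qquad j=1,2 .
\end{equation}
Consider the polynomials
\[
q_j(p):=p(p-1)-(1-p)c_j-pc_{j'},\qquad q_{j'}(p)=q_j(1-p).
\]
As $\lambda_1,\lambda_2>-1$, we have $q_j(\omega_{j'})=-\omega_1\omega_2(1+\lambda_1\omega_2+\lambda_2\omega_1)<0$. So $q_j$ has one root on each side of $\omega_{j'}$. Denote the smaller root by $-m_j$; the larger one is then $1+m_{j'}$. It follows that
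\begin{equation}\label{m}
m_j>-1,\qquad m_j(1+m_{j'})=c_j,\qquad \Sigma:=1+m_1+m_2>0 .
\end{equation}
In particular, $m_j$ has the sign of $\alpha_j$. We also put $\eta:=m_1m_2/\Sigma$, so that $1+\eta=(1+m_1)(1+m_2)/\Sigma>0$.

\begin{prop}\label{prop:linear}
Fix $j$, an interval $[a,a']$ and a bounded $\F_{a'}$-measurable $\xi$. The system \eqref{two} with terminal values $v^j_{a'}=0$ and $v^{j'}_{a'}=\xi$ has exactly one bounded solution on $[a,a']$. It is given by
\begin{equation}\label{sol}
v^j_t=\frac{c_j}{\Sigma}(\mu^+_t-\mu^-_t),\qquad v^{j'}_t=\mu^+_t+\eta\,(\mu^+_t-\mu^-_t),
\end{equation}
where
\[
\mu^+_t:=\frac1{1+m_{j'}}\log\E_t\big[e^{(1+m_{j'})\xi}\big],\qquad \mu^-_t:=-\frac1{m_j}\log\E_t\big[e^{-m_j\xi}\big].
\]
Moreover, $\mu^-_t\le\mu^+_t$, with equality only where the conditional law of $\xi$ is degenerate.
\end{prop}

\begin{proof}
For $p\in\mathbb R$ let $M^p:=\exp((1-p)v^j+pv^{j'})$. We have
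\[
\|(1-p)\zeta^j+p\zeta^{j'}\|^2-(1-p)\|\zeta^j\|^2-p\|\zeta^{j'}\|^2=p(p-1)\|\zeta^1-\zeta^2\|^2 .
\]
Under \eqref{two}, the drift of $M^p$ is therefore $\frac12q_j(p)\|\zeta^1-\zeta^2\|^2M^p$. So $M^p$ is a local martingale for $p=-m_j$ and for $p=1+m_{j'}$. Conversely, for two It\^o processes $v^1,v^2$, these two local martingale conditions are independent linear equations for the two drifts. Hence they imply \eqref{two}.

Bounded local martingales are martingales. A pair $(v^1,v^2)$ is thus a bounded solution with the given terminal values if and only if
\begin{equation}\label{chord}
v^j_t+p\,(v^{j'}_t-v^j_t)=\log\E_t[e^{p\xi}]\qquad\text{for }p\in\{-m_j,\ 1+m_{j'}\}.
\end{equation}
Solving \eqref{chord} and using \eqref{m} gives \eqref{sol}. The last claim is the power mean inequality.
\end{proof}

\begin{lem}\label{lem:upper}
In Proposition \ref{prop:linear}, suppose that $|\xi|\le b$ and that $\alpha_{j'}v^{j'}\ge0$ on $[a,a']$.
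\begin{itemize}
\item[(i)] If $\min(\alpha_1,\alpha_2)<0$, then $|v^{j'}|\le b$ and $|v^j|\le g_*b$, where $g_*<1$ depends only on $m_1,m_2$.
\item[(ii)] If $\alpha_1,\alpha_2>0$, then
\begin{equation}\label{strict}
v^j\le\frac{c_j}\Sigma(1-e^{-\Sigma b})\,b,\qquad v^{j'}\le\big(1+\eta(1-e^{-\Sigma b})\big)\,b .
\end{equation}
Moreover, there is $b_*>0$, depending only on $m_1,m_2$, such that $v^1,v^2\le b$ whenever $b\le b_*$.
\end{itemize}
\end{lem}

\begin{proof}
The variable $\xi$ takes values in $I=[0,b]$ or in $I=[-b,0]$, and so do $\mu^\pm$.

(i) By \eqref{chord}, $\sigma:=v^{j'}-v^j$ is the slope of a chord of $p\mapsto\log\E_t[e^{p\xi}]$, so $\sigma\in I$. Again by \eqref{chord},
\[
v^j=m_j(\sigma-\mu^-)=(1+m_{j'})(\mu^+-\sigma).
\]
Hence $|v^j|\le\min(|m_j|,1+m_{j'})\,b$. If $m_k<0$, we may take $g_*=\max(|m_k|,1+m_k)<1$. If $m_1m_2<0$, then $-1<\eta<0$, and \eqref{sol} gives $v^{j'}\in[\mu^-,\mu^+]\subset I$. If $m_1,m_2<0$, then $\eta>0$ and $0\ge v^{j'}\ge\mu^+\ge-b$.

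(ii) Put $\chi:=b-\xi\in[0,b]$ and $p:=1+m_{j'}$. Using $\log x\le x-1$, we get
\[
b-\mu^-_t=\frac1{m_j}\log\E_t[e^{m_j\chi}]\le e^{m_jb}\,\E_t[\chi],\qquad
b-\mu^+_t=-\frac1p\log\E_t[e^{-p\chi}]\ge e^{-pb}\,\E_t[\chi].
\]
Thus $b-\mu^-\le e^{\Sigma b}(b-\mu^+)$. This can be written in either of the forms
\[
\mu^+-\mu^-\le(1-e^{-\Sigma b})(b-\mu^-),\qquad \mu^+-\mu^-\le(e^{\Sigma b}-1)(b-\mu^+).
\]
The first form and \eqref{sol} give \eqref{strict}, and hence $v^j\le c_jb^2$. The second gives $v^{j'}\le b$ as soon as $\eta(e^{\Sigma b}-1)\le1$.
\end{proof}

\begin{lem}\label{lem:lip}
In Proposition \ref{prop:linear}, let $\xi=x\,\psi(Y_{a'})$ with $Y_t=Y_a+(W^1_t-W^1_a)/\sqrt{a'-a}$. Suppose that $x\in[0,1]$ and $Y_a$ are $\F_a$-measurable and that $\psi$ is bounded and Lipschitz. Then
\[
\|\zeta^1\|+\|\zeta^2\|\le C\,\mathrm{Lip}(\psi)/\sqrt{a'-a},
\]
where $C$ depends only on $m_1,m_2$.
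\end{lem}

\begin{proof}
Given $\F_a$, we have $\mu^\pm_t=f^\pm(t,Y_t)$, where $f^\pm$ are smooth for $t<a'$. The maps $\xi\mapsto\mu^\pm_t$ are monotone and commute with the addition of constants. Hence $|\partial_yf^\pm|\le\mathrm{Lip}(\psi)$, and the claim follows from It\^o's formula and \eqref{sol}.
\end{proof}

\section{Main Results on Speculative Equilibria}\label{sec:main}

We first impose no uniform bound on the Sharpe ratio. For managers with the same utility, only the common dates then matter.

\begin{thm}\label{thm:calendar}
Let $N\ge2$ and $\alpha_1=\dots=\alpha_N=\alpha\in(-\infty,0)\cup(0,1)$. A speculative equilibrium exists if and only if the set of common dates is finite.
\end{thm}

\begin{proof}
\emph{Necessity.} Let $T$ be a common date. We show by backward induction over the gaps that any equilibrium vanishes on $[0,T]$. Suppose that $t_{n+1}\le T$ and $\theta=0$ on $[t_{n+1},T]$. Every period containing $[t_n,t_{n+1})$ ends in $[t_{n+1},T]$. By \eqref{v}, all $v^j$ therefore coincide on this gap and tend to $0$ at $t_{n+1}$. So all $\pi^j$ coincide there, and by \eqref{clear} they vanish, which means $\zeta^j=-\theta$. By \eqref{bsde}, $e^{v^j}$ is then a bounded martingale with terminal value $1$. Hence $\theta=-\zeta^j=0$ on the gap.

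\emph{Sufficiency.} We select gaps $J_k=[a_k,e_k)$, $k\ge1$, on which trade will take place. Let $J_1$ start at the last common date. Given $J_k$, consider the $N$ periods that contain it, and let $e_{k+1}$ be the latest of their endpoints. Since $e_k$ is not a common date, $e_{k+1}>e_k$. Let $J_{k+1}$ be the gap that ends at $e_{k+1}$.

Let $\mathcal Y_k$ be the set of managers whose period containing $J_k$ ends at $e_{k+1}$, and let $\mathcal O_k$ be its complement. Both are nonempty, since some manager is evaluated at $e_k$. By construction, every period is of one of three kinds:
\begin{itemize}
\item it contains no selected gap;
\item it contains exactly one, $J_k$, and its manager is in $\mathcal O_k$;
\item it contains exactly two, $J_k$ and $J_{k+1}$, and its manager is in $\mathcal Y_k\cap\mathcal O_{k+1}$.
\end{itemize}

On $J_k$ we treat $\mathcal O_k$ and $\mathcal Y_k$ as two managers with the aggregated shares. Let $(v^{\mathcal O_k},v^{\mathcal Y_k})$ be the solution in Proposition \ref{prop:linear} with terminal values $(0,\xi_k)$, where
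\[
\xi_k=x_k\,\psi_k(U_k),\qquad U_k:=(W^1_{e_k}-W^1_{a_k})/\sqrt{e_k-a_k}.
\]
Here $\psi_k$ is bounded and Lipschitz with $\alpha\psi_k\ge0$, and $x_k\in[0,1]$. Take $x_1=1$ and any nonconstant such $\psi_1$. For $k\ge2$, we claim that $\psi_k$ and an $\F_{e_{k-1}}$-measurable $x_k$ can be chosen so that
\begin{equation}\label{match}
v^{\mathcal O_k}_{a_k}=\xi_{k-1}.
\end{equation}
Indeed, for the Gaussian variable $\beta U_k$, the formulas for $\mu^\pm$ give $\mu^+_{a_k}-\mu^-_{a_k}=\Sigma\beta^2/2$. This difference changes little if $\beta U_k$ is truncated at a high level, and it does not change if a constant is added. By \eqref{sol}, we can therefore choose $\psi_k$ so that $|v^{\mathcal O_k}_{a_k}|>\|\xi_{k-1}\|_\infty$ when $x_k=1$. As a function of $x_k$, the value $v^{\mathcal O_k}_{a_k}$ is continuous, vanishes at $0$ and has the sign of $\alpha$. The smallest $x_k$ satisfying \eqref{match} is a monotone, hence Borel, function of $\xi_{k-1}$. This proves the claim.

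On each $J_k$, let $v^j$ be the process of the group containing $j$. Extend $v^j$ to the rest of each period so that it is continuous and is constant between selected gaps. Put $v^j=0$ on periods of the first kind. The extension is possible by \eqref{match}, and it is adapted because both values at $a_k$ are $\F_{e_{k-1}}$-measurable. Each $v^j$ tends to $0$ at the end of each of its periods. Hence \eqref{system} holds, with $\theta=0$ outside the selected gaps. By Lemma \ref{lem:lip}, $\theta$ is locally bounded, so it is an equilibrium by Proposition \ref{prop:system}. It is speculative because $v^{\mathcal O_1}_{a_1}\ne0$.
\end{proof}

For $\alpha>0$, the sum \eqref{obj} may be infinite in the equilibrium just constructed, and optimality then holds in the period-by-period sense only. This issue does not arise for bounded equilibria, to which we now turn.

Let $N=2$. Call an index $n\ge1$ a \emph{switch} if no single calendar contains both $t_n$ and $t_{n+1}$. Let $S(n,L)$ be the number of switches among $n,\dots,n+L-1$, and define
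\begin{equation}\label{D}
D:=\lim_{L\to\infty}\frac1L\sup_{n\ge1}S(n,L)\in[0,1].
\end{equation}
The limit exists by subadditivity, and it is unchanged if finitely many $n$ are omitted from the supremum. When $\alpha_1,\alpha_2>0$, put
\[
s_j:=\frac{m_j}{1+m_j},\qquad s:=\sqrt{s_1s_2}\in(0,1).
\]
From \eqref{m} we obtain
\begin{equation}\label{s}
s+\frac1s=\frac{1+c_1+c_2}{\sqrt{c_1c_2}},\qquad 1+\eta=\frac1{1-s^2},\qquad \frac{c_j}\Sigma=\frac{s_j}{1-s^2}.
\end{equation}
If $\alpha_1=\alpha_2=\alpha$, the first identity reduces to $s/(1+s)^2=\alpha w_1w_2$.

\begin{thm}\label{thm:main}
Let $N=2$. A speculative equilibrium with a bounded Sharpe ratio exists if and only if the following three conditions hold:
\begin{itemize}
\item[(a)] $\alpha_1>0$ and $\alpha_2>0$;
\item[(b)] there is $\delta>0$ such that $|T-T'|\ge\delta$ for all sufficiently large $T\in\T^1$ and $T'\in\T^2$;
\item[(c)] $s^D+s^2>1$.
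\end{itemize}
In that case, the equilibrium can be chosen so that both portfolios are bounded and $v^1,v^2>0$ at all times from the last common date on.
\end{thm}

\begin{proof}
\emph{Step 1: the recursion.} For an equilibrium and $n\ge1$, put
\[
\xi_n:=v^1_{t_n-}+v^2_{t_n-},\qquad b_n:=\|\xi_n\|_\infty .
\]
If $t_n$ is a common date, then $\xi_n=0$. Otherwise $\xi_n$ is the value at $t_n$ of the manager who is not evaluated at $t_n$, and her process is continuous there.

Let $t_{n+1}\in\T^j$. On $[t_n,t_{n+1})$, the pair $(v^1,v^2)$ is given by \eqref{sol} with $\xi=\xi_{n+1}$. Thus $b_{n+1}=0$ implies $b_n=0$, and the equilibrium is speculative exactly when some $b_n$ is positive. If neither $t_n$ nor $t_{n+1}$ is a common date, then
\begin{equation}\label{rec}
\xi_n=\begin{cases}v^j_{t_n},& n\text{ is a switch},\\[2pt] v^{j'}_{t_n},&\text{otherwise.}\end{cases}
\end{equation}
Under (a), we define for such $n$
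\[
g_n:=\begin{cases}s_j/(1-s^2),& n\text{ is a switch},\\ 1/(1-s^2),&\text{otherwise.}\end{cases}
\]
Beyond the last common date, if there is one, the index $j$ alternates from one switch to the next. So there is a constant $C_0$ such that, for all such $n$ and all $L$,
\begin{equation}\label{prod}
C_0^{-1}\,\frac{s^{S(n,L)}}{(1-s^2)^L}\le\prod_{l=n}^{n+L-1}g_l\le C_0\,\frac{s^{S(n,L)}}{(1-s^2)^L}.
\end{equation}

\emph{Step 2: necessity.} Let $\theta$ be a speculative equilibrium with $\|\theta\|^2\le M_0$, and choose $n_0$ with $b_{n_0}>0$. By Step 1, there is no common date from $t_{n_0}$ on. Since both calendars are infinite, there are infinitely many switches. By Proposition \ref{prop:one}(i), $B:=\sup_nb_n<\infty$.

Suppose that (a) fails. By \eqref{rec} and Lemma \ref{lem:upper}(i), for $n\ge n_0$ we have $b_{n+1}\ge b_n$, and $b_{n+1}\ge b_n/g_*$ at every switch. This contradicts $B<\infty$. Hence (a) holds.

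If $b_n\le b_*$ for some $n\ge n_0$, then Lemma \ref{lem:upper}(ii) and backward induction give $b_{n_0}\le b_n$. Therefore
\begin{equation}\label{lower}
b_n\ge\underline b:=\min(b_{n_0},b_*)>0,\qquad n\ge n_0 .
\end{equation}
At a switch $n\ge n_0$, \eqref{rec} and Proposition \ref{prop:one}(i) give $\underline b\le\lambda_jM_0(t_{n+1}-t_n)/2$. Between any two late dates of different calendars lies the gap of a switch, so (b) follows.

Next, put
\[
\vartheta:=\frac{1+\eta(1-e^{-\Sigma B})}{1+\eta}\in[1-e^{-\Sigma B},1).
\]
By \eqref{strict}, \eqref{s} and \eqref{rec}, we have $b_n\le\vartheta g_nb_{n+1}$ for $n\ge n_0$. Iterating and using \eqref{prod} and \eqref{lower}, we find
\[
\underline b\le C_0B\,\vartheta^L\,\frac{s^{S(n,L)}}{(1-s^2)^L},\qquad n\ge n_0,\quad L\ge1 .
\]
Take the infimum over $n$, then the $L$-th root, and let $L\to\infty$. This yields $1-s^2\le\vartheta s^D<s^D$, which is (c).

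\emph{Step 3: one link of the construction.} Assume (a)--(c). By (b) and Assumption \ref{ass}, there is a last common date $t_{n_1}$, and the lengths of all gaps are bounded away from zero. For $b\ge2$ define
\[
\psi_b(y):=1+\frac{b-1}{1+b^{-2y}}\in(1,b),\qquad y\in\mathbb R .
\]
Then $\mathrm{Lip}(\psi_b)\le b\log b$ and $\psi_b(-\infty)=1$. Also $\psi_b\ge b-1$ on $[\frac12,\infty)$, and $\psi_b\le2$ on $(-\infty,-\frac12]$.

Fix $n>n_1$ with $t_{n+1}\in\T^j$, and let $U_n:=(W^1_{t_{n+1}}-W^1_{t_n})/\sqrt{t_{n+1}-t_n}$. Let $F_{n,b}(y)$ be the right-hand side of \eqref{rec} when \eqref{sol} is applied with $\xi=\psi_b(y+U_n)$. This is a deterministic continuous function of $y$. Its limit at $-\infty$ is $0$ if $n$ is a switch, and $1$ otherwise. Since $\mathbb P(U_n\ge\frac12)=\mathbb P(U_n\le-\frac12)>\frac14$, for $y=0$ we have
\[
\mu^+_{t_n}\ge b-1-\frac{\log4}{1+m_{j'}},\qquad \mu^-_{t_n}\le2+\frac{\log4}{m_j}.
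\]
By \eqref{sol} and \eqref{s}, there is $C_1>0$, depending only on $m_1,m_2$, with
\begin{equation}\label{attain}
F_{n,b}(0)\ge g_nb-C_1 .
\end{equation}

\emph{Step 4: sufficiency.} Define
\[
B_{n_1+1}:=2,\qquad B_{n+1}:=\max\{2,(B_n+C_1)/g_n\},\quad n>n_1 .
\]
By (c), there is $D'>D$ with $s^{D'}>1-s^2$. By \eqref{D}, $S(n,L)-D'L$ is bounded above. So \eqref{prod} shows that $\prod_{l=n}^{n+L-1}g_l^{-1}$ decays geometrically in $L$, uniformly in $n$. Since $B_{n+1}\le B_n/g_n+C_2$ for a constant $C_2$, the sequence $(B_n)$ is bounded.

Write $F_n:=F_{n,B_{n+1}}$. We have $F_n(-\infty)\le1$, and $F_n(0)\ge B_n$ by \eqref{attain}. Therefore
\[
y_n(x):=\sup\{y\le0:F_n(y)\le x\},\qquad x\in(1,B_n),
\]
is finite and nondecreasing in $x$, and $F_n(y_n(x))=x$. Starting from $Y_{t_{n_1}}:=0$, define recursively for $n\ge n_1$
\begin{align}
Y_t&:=Y_{t_n}+\frac{W^1_t-W^1_{t_n}}{\sqrt{t_{n+1}-t_n}},\qquad t\in[t_n,t_{n+1}),\label{Y}\\
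\xi_{n+1}&:=\psi_{B_{n+1}}(Y_{t_{n+1}-})\in(1,B_{n+1}),\qquad Y_{t_{n+1}}:=y_{n+1}(\xi_{n+1}).\nonumber
\end{align}
On $[t_n,t_{n+1})$, let $(v^1,v^2)$ be given by \eqref{sol} with $\xi=\xi_{n+1}$, where $j$ is the manager evaluated at $t_{n+1}$. Put $v^1=v^2=0$ before $t_{n_1}$, and let $\theta:=-\omega_1\zeta^1-\omega_2\zeta^2$.

At each $t_n$ with $n>n_1$, the process of the evaluated manager has left limit $0$. The process of the other manager has left limit $\xi_n$ and value $F_n(Y_{t_n})=\xi_n$, so it is continuous. Hence \eqref{system} holds. The $B_n$ are bounded and the gaps are bounded below, so Lemma \ref{lem:lip} shows that $\zeta^1$ and $\zeta^2$ are bounded. The same then holds for $\theta,\pi^1,\pi^2$, and $\theta$ is an equilibrium by Proposition \ref{prop:system}. Finally, from $t_{n_1}$ on we have $\mu^+>\mu^->0$. Hence $v^1,v^2>0$ by \eqref{sol}, and the equilibrium is speculative.
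\end{proof}

\begin{rem}
The equilibrium in Step 4 is a one-factor model: $\theta_t$ is a bounded deterministic function of $(t,Y_t)$. The factor \eqref{Y} affects neither preferences nor aggregate capital. Unlike the factor in \cite{WYY24b}, it is reset at the evaluation dates, and the coefficients depend on calendar time. In every period from $t_{n_1}$ on, each manager's certainty equivalent exceeds the risk-free return. The investors who employ both earn exactly the risk-free rate.
\end{rem}

\begin{rem}
Even under (a)--(c), there are no small speculative equilibria. If $M_0$ is small enough, then all $b_n$ are small, and Lemma \ref{lem:upper}(ii) gives $b_n\le b_{n+1}$ for all $n$ and $b_n\le b_{n+1}/2$ at switches. This forces $b_n\equiv0$. An expansion around the no-trade equilibrium would therefore not detect the equilibria of Theorem \ref{thm:main}.
\end{rem}

\section{Closed Funds and Convex Trading Constraints}\label{sec:remedy}

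We return to general $N$ and examine two features of the model. Suppose first that investors never reallocate. Manager $j$ then controls the discounted capital $w_jX^j$, where $X^j:=X^{\pi^j}$, and \eqref{clear} is replaced by
\begin{equation}\label{closed}
\sum_{j=1}^Nw_jX^j_t\pi^j_t=0 .
\end{equation}

\begin{prop}\label{prop:closed}
For any exponents and calendars, the only locally bounded $\theta$ whose optimal portfolios satisfy \eqref{closed} is $\theta=0$.
\end{prop}

\begin{proof}
By \eqref{X} and \eqref{closed}, $\sum_jw_jX^j_t=1$ for all $t$, so each $X^j$ is bounded. Fix $j$, omit this index, and let $R_i:=X_{T_i}/X_{T_{i-1}}$. Jensen's inequality and Proposition \ref{prop:one} give
\begin{equation}\label{jensen}
\frac1\alpha\big(\E_{T_{i-1}}[R_i]\big)^\alpha\ge\frac1\alpha e^{v_{T_{i-1}}}\ge\frac1\alpha .
\end{equation}
Thus $(X_{T_i})_{i\ge0}$ is a bounded submartingale. Denote its limit by $X_\infty$. The limits of different managers are taken along different dates, so they cannot yet be added.

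The positive supermartingales $Z$ and $ZX^j$ converge a.s.\ as $t\to\infty$. We claim that $Z_\infty>0$ a.s.\ on $\{X_\infty>0\}$. By \eqref{XZ},
\[
Z_{T_i}X_{T_i}^{1-\alpha}=\exp\Big(-\sum_{l<i}v_{T_l}\Big).
\]
If $\alpha<0$, the right-hand side is at least $1$, and the claim follows. If $\alpha>0$, then $(X_{T_i}^\alpha)_i$ is a bounded submartingale, so its compensator $\sum_lX_{T_l}^\alpha(e^{v_{T_l}}-1)$ is finite. On $\{X_\infty>0\}$ this gives $\sum_lv_{T_l}<\infty$, and the claim follows again.

On $\{Z_\infty>0\}$, every $X^j_t=Z_tX^j_t/Z_t$ converges as $t\to\infty$, so $\sum_jw_jX^j_\infty=1$. On $\{Z_\infty=0\}$, all $X^j_\infty$ vanish. Hence $\sum_jw_j\E[X^j_\infty]\le1$, and each submartingale $(X^j_{T^j_i})_i$ must be a martingale. Then \eqref{jensen} gives $v_{T_{i-1}}=0$ for all $i$, and $\theta=0$ by Proposition \ref{prop:one}(i).
\end{proof}

Next we restore the fixed shares and restrict the portfolios to the convex set $K=\{\pi\in\mathbb R^d:\|\pi\|\le\bar\pi\}$, where $\bar\pi>0$. Optimality is now understood within $K$. The portfolios constructed in Theorem \ref{thm:main} are bounded, so that equilibrium survives when $\bar\pi$ is large. A tight limit excludes bounded speculation, however large the bound on $\theta$ may be.

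\begin{prop}\label{prop:limit}
Suppose that all $\alpha_j\in(0,1)$ and $\bar\pi<\sqrt{\underline\tau}/(12\,\overline\tau\sqrt N)$. Then $\theta=0$ is the only bounded equilibrium under the constraint $K$.
\end{prop}

\begin{proof}
We use the following result of \citet[Section 3]{HIM05}. For bounded $\theta$ and $\alpha\in(0,1)$, the BSDE
\[
dv_t=\zeta_t\tr dW_t-\big(\tfrac12\|\zeta_t\|^2+\alpha H_t\big)dt,\qquad H_t:=\max_{z\in K}\Big\{z\tr(\theta_t+\zeta_t)-\frac{1-\alpha}2\|z\|^2\Big\},
\]
with value $0$ at the end $T$ of a period has a solution with $v$ bounded and $\zeta$ square integrable. The maximizer $\pi$, which is the projection of $(\theta+\zeta)/(1-\alpha)$ on $K$, is optimal.

The optimal portfolio is unique, by strict concavity and because $ZX^\pi$ is a martingale for bounded $\pi$. Each $\pi^j$ is a positive multiple of $\theta+\zeta^j$. By \eqref{clear}, $-\theta$ is a convex combination of the $\zeta^j$, so $\|\theta\|^2\le\sum_j\|\zeta^j\|^2$. Put
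\[
\Theta^2:=\sup_{t\ge0}\Big\|\E_t\int_t^{t+\overline\tau}\|\theta_u\|^2du\Big\|_\infty<\infty,\qquad x:=2\bar\pi\sqrt{\overline\tau}\,\Theta,
\]
and suppose that $\Theta>0$.

Fix a manager and a period, and let $b:=\sup_t\|v_t\|_\infty$ over this period. As $H\ge0$, $v$ is a nonnegative supermartingale. The BSDE and It\^o's formula for $v^2$ give
\begin{equation}\label{energy}
\E_t\int_t^T\|\zeta_u\|^2du\le2\min(b,b^2).
\end{equation}

To bound $b$, let $\mathbb P^*$ have density $\mathcal E(\alpha\int\pi\tr dW)$ over the period. Under $\mathbb P^*$, the drift of $e^v$ is at least $-\bar\pi\|\theta\|e^v$. Split the period into $k=\lceil4x^2\rceil$ equal parts, and let $t$ lie in a part with right endpoint $t'$. Since $\bar\pi^2\overline\tau\le1$, the Cauchy--Schwarz inequality gives
\[
\bar\pi\,\E^*_t\int_t^{t'}\|\theta_u\|\,du\le\bar\pi e^{1/2}\sqrt{\overline\tau/k}\,\Theta\le x/\sqrt k\le\tfrac12 .
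\]
On this part we therefore have $\sup_t\|e^{v_t}\|_\infty\le(1-x/\sqrt k)^{-1}\|e^{v_{t'}}\|_\infty$. Iterating over the parts gives $b\le2x\sqrt k$. If $x\le\frac12$, this is $b\le2x$. Otherwise $k\le8x^2$ and $b\le6x^2$. In both cases $\min(b,b^2)\le6x^2$.

An interval of length $\overline\tau$ meets at most $3\overline\tau/\underline\tau$ periods of each manager. By \eqref{energy},
\[
\Theta^2\le N\cdot\frac{3\overline\tau}{\underline\tau}\cdot12x^2=\frac{144N\bar\pi^2\overline\tau^2}{\underline\tau}\,\Theta^2<\Theta^2,
\]
a contradiction.
\end{proof}

\section{The Special Case of Equally Spaced Calendars}\label{sec:equal}

For calendars $T^j_i=i\tau_j$ and a common exponent, Theorem \ref{thm:calendar} says that a speculative equilibrium exists exactly when some ratio $\tau_j/\tau_k$ is irrational. For two managers and a bounded Sharpe ratio, a shift between the calendars is needed, as with different fiscal year ends.

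\begin{prop}\label{prop:equal}
Let $N=2$, $\alpha_1=\alpha_2=\alpha$ and $T^j_i=\varphi_j+(i-1)\tau_j$ for $i\ge1$, where $\varphi_j\in(0,\tau_j]$ and $\ell:=\tau_1/\tau_2\ge1$. Let $x_\ell\in(0,1)$ solve $x=(1-x)^{1+\ell}$. A speculative equilibrium with a bounded Sharpe ratio exists if and only if $\ell$ is rational, $\varphi_1-\varphi_2\notin\tau_1\mathbb Z+\tau_2\mathbb Z$, and
\begin{equation}\label{alphastar}
\alpha>\alpha^*:=\frac{1}{w_1w_2}\cdot\frac{\sqrt{x_\ell}}{(1+\sqrt{x_\ell})^2}.
\end{equation}
\end{prop}

\begin{proof}
If $\ell$ is irrational, every tail of $\T^1$ is dense modulo $\tau_2$, and condition (b) of Theorem \ref{thm:main} fails. If $\ell$ is rational, $\tau_1\mathbb Z+\tau_2\mathbb Z$ is a lattice, and (b) holds exactly when $\varphi_1-\varphi_2$ is not in it.

In that case, every period of manager 1 after the first contains a date of manager 2 in its interior. So there are two switches for each date of manager 1, apart from a bounded error. A time interval of length $T$ contains $T/\tau_j+O(1)$ dates of manager $j$, and hence $D=2/(1+\ell)$. Condition (c) becomes $s^2>(1-s^2)^{1+\ell}$, that is, $s^2>x_\ell$. Since $\alpha w_1w_2=s/(1+s)^2$ is increasing in $s\in(0,1)$, conditions (a) and (c) together are equivalent to \eqref{alphastar}.
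\end{proof}

For $\ell=1$ we have $\sqrt{x_1}=(\sqrt5-1)/2$, and \eqref{alphastar} reads $\alpha w_1w_2>\sqrt5-2$. With equal shares, the threshold is $4(\sqrt5-2)$. If the ratio of the larger share to the smaller one is at least the golden ratio, no $\alpha<1$ qualifies. Table \ref{tab} lists some values for other frequencies.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
\hline
Evaluation of manager 2 & annual & quarterly & monthly & weekly & daily\\
$\ell$ & 1 & 4 & 12 & 52 & 252\\
\hline
$\alpha^*$ & 0.944 & 0.886 & 0.793 & 0.611 & 0.400\\
\hline
\end{tabular}
\caption{The threshold \eqref{alphastar} for $w_1=w_2=\frac12$ when manager 1 is evaluated annually.}
\label{tab}
\end{table}

As $\ell\to\infty$, we have $x_\ell\sim(\log\ell)/\ell$, and therefore
\[
\alpha^*\sim\frac1{w_1w_2}\sqrt{\frac{\log\ell}{\ell}} .
\]
Thus, for every $\alpha\in(0,1)$ and all shares, some pair of equally spaced calendars sustains speculation forever with a bounded Sharpe ratio. By Proposition \ref{prop:explode}, no family of calendars satisfying Assumption \ref{ass} does so when $\alpha<0$.

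\begin{thebibliography}{99}

\bibitem[Allen and Gorton(1993)]{AG93}
F. Allen and G. Gorton (1993). Churning bubbles. \emph{Review of Economic Studies}, 60, 813--836.

\bibitem[Azariadis(1981)]{A81}
C. Azariadis (1981). Self-fulfilling prophecies. \emph{Journal of Economic Theory}, 25, 380--396.

\bibitem[Bacchetta et al.(2012)]{BTW12}
P. Bacchetta, C. Tille and E. van Wincoop (2012). Self-fulfilling risk panics. \emph{American Economic Review}, 102, 3674--3700.

\bibitem[Bao et al.(2026)]{BSY26}
S. Bao, X. Shi and C. Yang (2026). Periodic performance evaluation, rebalancing costs, and fund risk taking. arXiv:2612.39081.

\bibitem[Cass and Shell(1983)]{CS83}
D. Cass and K. Shell (1983). Do sunspots matter? \emph{Journal of Political Economy}, 91, 193--227.

\bibitem[Cox and Huang(1989)]{CH89}
J. C. Cox and C.-F. Huang (1989). Optimal consumption and portfolio policies when asset prices follow a diffusion process. \emph{Journal of Economic Theory}, 49, 33--83.

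\bibitem[Dow and Gorton(1997)]{DG97}
J. Dow and G. Gorton (1997). Noise trading, delegated portfolio management, and economic welfare. \emph{Journal of Political Economy}, 105, 1024--1050.

\bibitem[Frei and dos Reis(2011)]{FR11}
C. Frei and G. dos Reis (2011). A financial market with interacting investors: does an equilibrium exist? \emph{Mathematics and Financial Economics}, 4, 161--182.

\bibitem[Goetzmann et al.(2007)]{GISW07}
W. Goetzmann, J. Ingersoll, M. Spiegel and I. Welch (2007). Portfolio performance manipulation and manipulation-proof performance measures. \emph{Review of Financial Studies}, 20, 1503--1546.

\bibitem[Hu et al.(2005)]{HIM05}
Y. Hu, P. Imkeller and M. M\"uller (2005). Utility maximization in incomplete markets. \emph{Annals of Applied Probability}, 15, 1691--1712.

\bibitem[Karatzas et al.(1987)]{KLS87}
I. Karatzas, J. P. Lehoczky and S. E. Shreve (1987). Optimal portfolio and consumption decisions for a ``small investor'' on a finite horizon. \emph{SIAM Journal on Control and Optimization}, 25, 1557--1586.

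\bibitem[Milgrom and Stokey(1982)]{MS82}
P. Milgrom and N. Stokey (1982). Information, trade and common knowledge. \emph{Journal of Economic Theory}, 26, 17--27.

\bibitem[Nutz(2010)]{N10}
M. Nutz (2010). The opportunity process for optimal consumption and investment with power utility. \emph{Mathematics and Financial Economics}, 3, 139--159.

\bibitem[Spiegel(1998)]{S98}
M. Spiegel (1998). Stock price volatility in a multiple security overlapping generations model. \emph{Review of Financial Studies}, 11, 419--447.

\bibitem[Tirole(1982)]{T82}
J. Tirole (1982). On the possibility of speculation under rational expectations. \emph{Econometrica}, 50, 1163--1181.

\bibitem[Tse and Zheng(2023)]{TZ23}
A. S. L. Tse and H. Zheng (2023). Portfolio selection, periodic evaluations and risk taking. \emph{Operations Research}, 71, 2078--2091.

\bibitem[Wang et al.(2023)]{WYY23}
W. Wang, K. Yan and X. Yu (2023). Optimal portfolio with ratio type periodic evaluation under short-selling prohibition. arXiv:2311.12517.

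\bibitem[Wang et al.(2024a)]{WYY24a}
W. Wang, K. Yan and X. Yu (2024a). Optimal portfolio under ratio-type periodic evaluation in incomplete markets with stochastic factors. arXiv:2401.14672.

\bibitem[Wang et al.(2024b)]{WYY24b}
W. Wang, K. Yan and X. Yu (2024b). Optimal portfolio under ratio-type periodic evaluation in stochastic factor models under convex trading constraints. arXiv:2411.13579.

\bibitem[Xing and \v{Z}itkovi\'c(2018)]{XZ18}
H. Xing and G. \v{Z}itkovi\'c (2018). A class of globally solvable Markovian quadratic BSDE systems and applications. \emph{Annals of Probability}, 46, 491--550.

\bibitem[Zariphopoulou(2001)]{Z01}
T. Zariphopoulou (2001). A solution approach to valuation with unhedgeable risks. \emph{Finance and Stochastics}, 5, 61--82.

\end{thebibliography}

\end{document}
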